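# The Sequence Complexity of Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the cost of maximizing a monotone submodular function under a cardinality constraint $k$ when the function can only be evaluated along sequences. A query is an ordered list of elements, and its answer is the value of every prefix. The preprocessing step of the FAST algorithm makes one such query per iteration. We show that $\Theta(n/(\varepsilon k))$ sequences, of total length $\Theta(n/\varepsilon)$, are necessary and sufficient for a $1-1/e-\varepsilon$ approximation in expectation, whenever $k$ and $n/k$ exceed a constant times $\varepsilon^{-1}\log(1/\varepsilon)$. For fixed $\varepsilon$, both upper bounds are a factor $k$ below what known algorithms give. The same algorithm has $O(\varepsilon^{-1}\log(2n/k))$ adaptive rounds and reads only $O(n)$ function values, with a constant independent of $\varepsilon$.

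## 1 Introduction

In this paper we study how much of a submodular function can be seen along a few sequences. Let $f:2^N\to\mathbb R_{\ge0}$ be monotone and submodular, with $|N|=n$ and $f(\emptyset)=0$. The goal is to approximate $\mathrm{OPT}=\max_{|S|\le k}f(S)$. The greedy algorithm achieves $1-1/e$ [NWF78], and polynomially many queries cannot do better [NW78].

Two lines of work accelerate greedy. The first reduces the number of queries: lazier-than-lazy-greedy (LTLG) achieves $1-1/e-\varepsilon$ in expectation with $O(n\log(1/\varepsilon))$ of them [MBKVK15]. The second, begun in [BS18], reduces the number of adaptive rounds. Its practical algorithms, FAST [BBS20] and LS+PGB [CDK21], are built on adaptive sequencing [BRS19].

### 1.1 From a speedup to an oracle

Each iteration of FAST draws a random sequence $a_1,a_2,\dots$, with prefixes $A_i=\{a_1,\dots,a_i\}$. A *preprocessing step* adds to the solution $S$ every $a_i$ whose marginal contribution $f_{S\cup A_{i-1}}(a_i)$ reaches a threshold. Breuer, Balkanski and Singer introduce this step as a practical speedup. Their guarantees come from two other steps, a filter and a binary search, which leave the sequence and test many elements against one set.

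The preprocessing step uses a particularly cheap form of access. A **sequence query** is a nonempty list $(a_1,\dots,a_m)$, with repetitions allowed, and it returns $f(A_1),\dots,f(A_m)$. Its *length* is $m$, and the *score* of $a_i$ is $f_{A_{i-1}}(a_i)$. There are two natural costs.

- **The number of sequences.** A whole sequence often costs about as much as its last prefix. One pass gives all prefix values of a coverage function, and one Cholesky factorization gives those of a log-determinant. The scores of a permutation form a subgradient of the Lovász extension, a standard oracle for submodular minimization [CLSW17].
- **The total length.** This counts insertions when $f$ is evaluated by a system that can add an element or start over, but cannot undo an insertion or copy its state.

Testing $n$ elements against one set of size $\Theta(k)$ takes about $n$ sequences and $nk$ insertions. We ask whether sequencing can work without such tests, and what it then costs.

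### 1.2 Our contribution

We settle both costs up to constant factors. Our algorithm, Pure-Sequencing, achieves $1-1/e-\varepsilon$ with $O(n/(\varepsilon k))$ sequences of total length $O(n/\varepsilon)$ (Theorem 1). We prove that no algorithm improves either bound (Theorem 2).

| | sequences | value queries | rounds |
|---|---|---|---|
| LTLG | $O(n\log\frac1\varepsilon)$ | $O(n\log\frac1\varepsilon)$ | $k$ |
| LS+PGB | $O(n/\varepsilon^2)$ | $O(n/\varepsilon^2)$ | $O(\varepsilon^{-2}\log\frac n\varepsilon)$ |
| Pure-Sequencing | $O(n/(\varepsilon k))$ | $O(n)$ | $O(\varepsilon^{-1}\log\frac{2n}k)$ |
| Lower bound | $\Omega(n/(\varepsilon k))$ | | |

The first two rows spend one sequence per value query. Appendix A gives a fuller comparison.

For $k\ge\sqrt{n/\varepsilon}$, the bound $O(n/(\varepsilon k))$ is already attained by a rank-based version of the preprocessing step on its own: shuffle, keep the highest scores, and repeat (Theorem 3). It needs no filter, threshold or guess of OPT, and its constants are small. For $n=100000$ and $k=25000$, the largest sizes in the experiments of [BBS20], **eight sequences** guarantee $1-1/e-0.1$ in expectation.

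### 1.3 Paper organization

Section 2 explains the ideas, Section 3 gives the algorithm, and Section 4 gives the lower bound. The proofs are in Appendices B–D.

## 2 Pure-Sequencing Overview

Fix an optimal set $O$ with $|O|=k$. We use two standard facts. If the query $(S,a_1,\dots,a_m)$ gives $a_i$ the score $g_i$, then

$$f_S(\{a_i:i\in I\})\ge\sum_{i\in I}g_i\qquad\text{for every }I\subseteq[m].\tag{1}$$

Also,

$$\sum_{o\in O}f_C(o)\ge \mathrm{OPT}-f(C)\qquad\text{for every }C\subseteq N.\tag{2}$$

**Rejected elements are cheap.** A score can understate an element's contribution to $S$, because rejected elements stay in the prefix. However, $b$ elements rejected at threshold $t$ add at most $bt$ to the value of the prefix. For $t\approx\mathrm{OPT}/k$ and $b\approx\varepsilon k$, this weakens (2) by only $\varepsilon\mathrm{OPT}$. One sequence can therefore test about $\varepsilon k$ elements.

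**Spending only $O(n)$ tests.** Scanning $N$ at each of $1/\varepsilon$ thresholds would take $n/(\varepsilon^2k)$ sequences. Three devices give the optimal bound in few rounds.

- **A threshold that moves both ways.** Each threshold is tried on $O(\varepsilon n)$ random elements. It rises if a quota is filled and falls otherwise. When it is too low, sampled elements of $O$ exceed it, and their surplus pays for the weak elements that were accepted.
- **Screening and merging.** Blocks of samples are screened in parallel, and the survivors are scored again on one common sequence. Batches double in size, which keeps the total number of survivors at $O(\varepsilon k)$ in expectation.
- **Staggered guesses.** A rough estimate of OPT suffices. Larger guesses start later, so the costs of all guesses form geometric series.

## 3 The Algorithm

The basic subroutine, Sweep, processes up to $m=b(2^L-1)$ independent uniform samples $a_1,\dots,a_m$ from $N$. They are grouped into consecutive *blocks* of $b$ samples. *Batch* $\ell$ consists of blocks $2^\ell,\dots,2^{\ell+1}-1$.

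> **Algorithm 1: Sweep$(S,t,b,L)$**
>
> Start with an empty list $A$. For $\ell=0,\dots,L-1$:
>
> 1. *Screen.* For every block $B$ of batch $\ell$, in parallel, query $(S,A,B)$. A sample of $B$ **survives** if its score is at least $t$.
> 2. *Merge.* Append the new survivors to $A$ in sample order, and query $(S,A)$. A new survivor $a_i$ is **accepted** if its score $g_i$ in this query is at least $t$.

The outcome for sample $i$ depends only on $a_1,\dots,a_i$. We may therefore stop a sweep at a stopping time $\sigma\le m$. This means executing batches up to the one containing $\sigma$, and ignoring the samples after $\sigma$.

> **Algorithm 2: Estimate**
>
> 1. Split $N$ into $\lceil n/k\rceil$ sets of size at most $k$, and let $M$ be the largest of their values. Put $L=\lceil\log_2(n/k+1)\rceil$ and $w_i=2^iM$ for $0\le i\le L$.
> 2. For every $i$, run an independent Sweep$(\emptyset,w_i/k,k,L)$, executing its batch $\ell$ at step $i+\ell$. Stop it, and call $w_i$ **refuted**, once its accepted scores sum to at least $w_i$ or it has $20k$ survivors.
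> 3. When some guess finishes unrefuted, halt all sweeps and return that guess. If all are refuted, return $w_L$.

If $M=0$ then $f$ is identically zero, so we assume $M>0$.

> **Algorithm 3: Pure-Sequencing$(b)$, for an integer $1\le b\le k$**
>
> 1. Let $w\leftarrow$ Estimate, $\delta=b/k$ and $J=\lceil1/\delta\rceil$. Let $L$ be the least integer with $b(2^L-1)\ge6\delta n$.
> 2. Put $\theta_0=\infty$ and $\theta_j=w(J/j-1)^2$ for $1\le j\le J$. Initialize $S\leftarrow\emptyset$ and $j\leftarrow0$.
> 3. While at most $k-b$ samples have been accepted in this loop:
>    - Run Sweep$(S,\theta_j/k,b,L)$, stopping at the $b$-th accepted sample if there is one. In that case call the sweep **full**.
>    - Add the accepted samples to $S$.
>    - Set $j\leftarrow j-1$ if the sweep was full, and $j\leftarrow j+1$ otherwise.
> 4. Return $S$.

A sweep at $\theta_0=\infty$ accepts nothing, and a sweep at $\theta_J=0$ is always full. Hence $j$ stays in $\{0,\dots,J\}$. The loop condition ensures $|S|\le k$.

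### 3.1 Analysis

**Theorem 1.** *There is an absolute constant $C\ge1$ such that, for $C/k\le\varepsilon<1$, Pure-Sequencing with $b=\lfloor\varepsilon k/C\rfloor$ returns a set $S$ with $\mathbb E f(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}$. It has $O(\varepsilon^{-1}\log(2n/k))$ adaptive rounds. In expectation it queries $O(n/(\varepsilon k))$ sequences of total length $O(n/\varepsilon)$, and it uses only $O(n)$ of the values returned.*

The proof is in Appendix C. Lemma 1 bounds the survivors of a sweep, and Lemma 2 bounds the expected surplus of a sample. Together they give the guarantee of Estimate (Lemma 3) and the costs of the main loop (Lemma 4). For the approximation, Lemma 5 shows that sweeps that are not full collect enough surplus, and Lemma 6 charges every full sweep to one of them.

## 4 The Lower Bound

Call a sequence *long* if its length exceeds $k/20$.

**Theorem 2.** *Let $\varepsilon\le1/300$ and $\min\{k,n/k\}\ge100\varepsilon^{-1}\ln(1/\varepsilon)$. Consider a randomized algorithm that uses sequence queries and achieves $1-1/e-\varepsilon$ in expectation on every instance. On some instance, in expectation, it queries either more than $n/\varepsilon$ sequences or more than $10^{-5}n/(\varepsilon k)$ long sequences. In particular, it needs $\Omega(n/(\varepsilon k))$ sequences and total length $\Omega(n/\varepsilon)$.*

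There is no restriction on adaptivity, on running time, or on the length of a sequence.

The optimum of the hard instance has two hidden parts. The large part $H$ cannot be found, so the algorithm has no slack above $1-1/e$ and must find a constant fraction of the small part $Z$, which has $\Theta(\varepsilon k)$ elements. The set $Z$ is hidden among decoys in two ways. It looks like the decoys until the sequence is long, and it looks like them again once $O(\varepsilon k)$ decoys have been inserted. The algorithm thus pays $\Omega(k)$ insertions for every $O(\varepsilon k)$ elements it tests. Appendix D has the proof.

For large $k\le\sqrt n$, taking $\varepsilon=100\ln(k)/k$ shows that the exact ratio $1-1/e$ requires $\Omega(nk/\log k)$ insertions.

## References

- [BBS20] A. Breuer, E. Balkanski, Y. Singer. The FAST algorithm for submodular maximization. ICML 2020.
- [BRS19] E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC 2019.
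- [BS18] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
- [CDK21] Y. Chen, T. Dey, A. Kuhnle. Best of both worlds: practical and theoretically optimal submodular maximization in parallel. NeurIPS 2021.
- [CK24] Y. Chen, A. Kuhnle. Practical and parallelizable algorithms for non-monotone submodular maximization with size constraint. JAIR, 2024.
- [CLSW17] D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC 2017.
- [Haj26] M. Hajiaghayi. Fully dynamic unconstrained submodular maximization. arXiv:2610.38865.
- [IJB13] R. Iyer, S. Jegelka, J. Bilmes. Fast semidifferential-based submodular function optimization. ICML 2013.
- [KMVV13] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.
- [Kuh21] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS 2021.
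- [LFKK22] W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. NeurIPS 2022.
- [LLV20] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC 2020.
- [MBKVK15] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. Lazier than lazy greedy. AAAI 2015.
- [NW78] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res., 1978.
- [NWF78] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.
- [SG08] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS 2008.

# Appendix

## A Comparison with Previous Work

**Access along sequences.** The closest work is that of Iyer, Jegelka and Bilmes [IJB13], who repeatedly maximize the modular lower bound (1). They analyze random permutations for unconstrained maximization (see also [Haj26]). Under a cardinality constraint they recover $1-1/e$ from the greedy permutation, which is itself found by queries off the sequence. Prefix values also appear as feedback in online maximization [SG08].

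For minimization, [CLSW17] prove a lower bound of $\Omega(n)$ subgradients. In contrast, Theorem 3 maximizes with $O(1/\varepsilon)$ subgradients when $k=\Theta(n)$ and $\varepsilon\ge n/k^2$.

**Lower bounds.** The $\Omega(n/k)$ query bounds of [Kuh21, LFKK22] hide a valuable element under a cap. That argument also applies to sequences, but it gives no growth in $1/\varepsilon$ and does not force long sequences. Our set $H$ is hidden as in [NW78], using a truncated product as in [LLV20]. The new ingredient is the way $Z$ is hidden.

**Techniques.** Sampling the ground set comes from LTLG. Bounding survivors through earlier samples follows the idea of sample-and-prune [KMVV13]. Filtering against a superset of the solution appears in [CK24].

**Guarantees.** Our ratio holds in expectation, like that of LTLG, whereas those of FAST and LS+PGB hold with high probability. By Markov's inequality, the best of $O(\varepsilon^{-1}\log(1/\eta))$ parallel runs achieves $1-1/e-2\varepsilon$ with probability $1-\eta$. We have not optimized the constants of Theorem 1, and we do not claim that its number of rounds is optimal.

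## B Vanilla Pure-Sequencing

### B.1 Description

> **Algorithm 4: Vanilla$(b)$, for an integer $1\le b\le k$**
>
> Write $k$ as a sum of $\lceil k/b\rceil$ positive integer quotas, each at most $b$. Start with $S=\emptyset$. For each quota $c$:
>
> 1. Query $(S,a_1,\dots,a_n)$, where $a_1,\dots,a_n$ is a uniformly random permutation of $N$.
> 2. Add to $S$ the $c$ elements $a_i$ with the highest scores.

### B.2 Analysis

**Theorem 3.** *Vanilla$(b)$ queries $\lceil k/b\rceil$ sequences and returns $S$ with*

$$\mathbb E f(S)\ge\Big(1-\frac1e-\frac{(b+1)n}{2ek^2}\Big)\mathrm{OPT}.$$

*Proof.* Put $\eta=(b+1)n/(2k^2)$. Fix $S$ at the start of an iteration with quota $c$. Let $\Delta=\mathrm{OPT}-f(S)$, and let $G$ be the sum of the $c$ highest scores. By (1), the iteration gains at least $G$.

Condition on the positions $p=(p_1<\dots<p_k)$ that $O$ occupies in the permutation. Given the elements before it, $a_{p_j}$ is uniform among the $k-j+1$ elements of $O$ that have not appeared. The other elements of $O$ contribute zero to the prefix, so (2) gives

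$$(k-j+1)\,\mathbb E[g_{p_j}\mid p]+\sum_{i<p_j}\mathbb E[g_i\mid p]\ge\Delta .$$

Summing over $j\le c$ yields $\sum_i\lambda_i\mathbb E[g_i\mid p]\ge c\Delta$, where the coefficients depend only on $p$ and satisfy

$$0\le\lambda_i\le k+c-1,\qquad\sum_i\lambda_i=ck+\sum_{j\le c}(p_j-j).$$

Let $W=k+c-1+\frac1c\sum_{j\le c}(p_j-j)$. The weights $\lambda_i/W$ lie in $[0,1]$ and sum to at most $c$. Scores are nonnegative, so $G\ge\sum_i\lambda_ig_i/W$. By Jensen's inequality, $\mathbb EG\ge c\Delta/\mathbb EW$.

Since $\mathbb E[p_j-j]=j(n-k)/(k+1)\le j(n/k-1)$, we have $\mathbb EW\le k(1+\eta)+c/2$. With $x=c/(k(1+\eta))$, the expected gap after the iteration is at most

$$\Delta\,\frac{1-x/2}{1+x/2}\le\Delta e^{-x}.$$

The quotas sum to $k$, so the final expected gap is at most $e^{-1/(1+\eta)}\mathrm{OPT}$. This is at most $\frac{1+\eta}e\mathrm{OPT}$ because $\ln(1+\eta)\ge\eta/(1+\eta)$. ∎

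When $\varepsilon k^2\ge n$, the choice $b=\lfloor\varepsilon k^2/n\rfloor$ gives ratio $1-1/e-\varepsilon$ with $O(n/(\varepsilon k))$ sequences. The example of Section 1.2 uses $b=3125$.

## C Analysis of the Main Algorithm

### C.1 A single sweep

Let $C_i$ consist of all survivors before sample $i$, together with all earlier samples of its block. In both screening and merging, the elements that precede $a_i$ lie in $S\cup C_i$. Hence

$$f_{S\cup C_i}(a_i)\ge t\ \Longrightarrow\ a_i\text{ is accepted and }g_i\ge f_{S\cup C_i}(a_i).\tag{3}$$

**Lemma 1.** *Suppose that at most $b$ samples are accepted up to the stopping time $\sigma$. Then the number $R$ of survivors in the executed batches satisfies $\mathbb ER\le5b$.*

*Proof.* For a set $A$, let $\nu(A)$ be the expected number of samples of a fresh block $B$ that score at least $t$ in $(S,A,B)$. By submodularity, $\nu$ is nonincreasing.

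In the unstopped sweep, let $A^j$ be the set of survivors before block $j$, and let $Y_j$ be the number of samples accepted in block $j$. By (3), the expectation of $Y_j$ given the earlier blocks is at least $\nu(A^j)$. The indicator $I_j$ of $\sigma>(j-1)b$ is determined by those blocks.

We have $\sum_jI_jY_j\le2b$, since the block containing $\sigma$ contributes at most $b$ and so do all earlier blocks together. Therefore $\sum_j\mathbb E[I_j\nu(A^j)]\le2b$.

Batch $0$ has at most $b$ survivors. The quantity $I_j\nu(A^j)$ is nonincreasing in $j$, so batch $\ell\ge1$ contributes

$$2^\ell\,\mathbb E\big[I_{2^\ell}\,\nu(A^{2^\ell})\big]\le2\sum_{j=2^{\ell-1}}^{2^\ell-1}\mathbb E[I_j\nu(A^j)]$$

to $\mathbb ER$. Summing over batches gives $\mathbb ER\le b+4b$. ∎

Define the *surplus* of sample $i$ as $x_i=g_i-t$ if it is accepted, and $x_i=0$ otherwise. Let $G_i$ be the total score of the samples accepted before $i$, and $R_i$ the number of survivors before $i$.

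**Lemma 2.** *For finite $t$,*

$$\mathbb E[x_i\mid a_1,\dots,a_{i-1}]\ge\frac1n\Big(\mathrm{OPT}-f(S)-G_i-(k+R_i+b)t\Big).$$

*Proof.* By (3), $x_i\ge(f_{S\cup C_i}(a_i)-t)_+$. Keeping only the outcomes $a_i\in O$ and applying (2), the conditional expectation is at least $(\mathrm{OPT}-f(S\cup C_i)-kt)/n$.

To bound $f(S\cup C_i)$, first insert the survivors into $S$ in order. Their contributions are their merge scores, which total at most $G_i+R_it$. Then insert, in order, the earlier samples of the current block that did not survive. Each is added to a superset of its screening prefix, so it contributes less than $t$. Thus $f_S(C_i)\le G_i+(R_i+b)t$. ∎

### C.2 Estimating OPT

**Lemma 3.** *Let $w$ be the output of Estimate and let $\rho=\sqrt{\mathrm{OPT}/w}$. Then $\mathbb E[\rho+1/\rho]=O(1)$. Estimate has $O(\log(2n/k))$ rounds, and in expectation it queries $O(n/k)$ sequences of total length $O(n)$.*

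*Proof.* Monotonicity and subadditivity give $\max_af(a)\le M\le\mathrm{OPT}\le w_L$. Each sweep has sample limit $m=k(2^L-1)\in[n,3n]$. It accepts at most $k$ samples, because $k$ accepted samples refute its guess. For the analysis, let every sweep run to its own stopping time. The output is then the smallest unrefuted guess, or $w_L$ if there is none.

*High guesses.* Suppose $w_i>\mathrm{OPT}$. By (1), the accepted scores total at most OPT, so only the number of survivors can refute $w_i$. By Lemma 1 this has probability at most $1/4$, independently for each guess. The $d$-th guess above OPT is at most $2^d\mathrm{OPT}$, and the output is at least this guess with probability at most $4^{1-d}$.

*Low guesses.* Suppose $w_i\le\mathrm{OPT}/50$. By Lemma 2, every sample up to $\sigma$ has conditional expected surplus at least $(\mathrm{OPT}-23w_i)/n\ge\mathrm{OPT}/(2n)$. The total surplus is at most $w_i+M\le2w_i$. Optional stopping gives

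$$\mathbb E\sigma\le4nw_i/\mathrm{OPT}.\tag{4}$$

An unrefuted guess has $\sigma\ge n$, so $w_i$ is returned with probability at most $4w_i/\mathrm{OPT}$.

At most six guesses are neither low nor high. Summing the two geometric tails gives $\mathbb E[\rho+1/\rho]=O(1)$.

*Cost.* A sweep stopped at $\sigma$ draws at most $2\sigma+k$ samples. By (4), the low guesses draw $O(n+kL)=O(n)$ samples in expectation. There are $O(1)$ other guesses up to the returned one in expectation, and each draws at most $3n$. The guess $d$ places above the returned one is $d$ steps behind it, so it draws at most $k2^{L-d}\le4n2^{-d}$. The expected total is $O(n)$.

An executed batch begins with fewer than $20k$ survivors. If it has $2^\ell k$ samples, it therefore uses $2^\ell+1$ sequences of total length $O(2^\ell k)$. Computing $M$ takes one round and $\lceil n/k\rceil$ sequences of total length $n$. The schedule has at most $2L$ steps of two rounds each. ∎

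### C.3 Sequence complexity and adaptive complexity

**Lemma 4.** *The main loop performs at most $4/\delta$ sweeps, of which at most $1/\delta$ are full. It uses $O(\delta^{-1}\log(2n/k))$ rounds, $O(n/(\delta k))$ sequences of expected total length $O(n/\delta)$, and $O(n)$ function values.*

*Proof.* A full sweep accepts $b$ samples, so there are at most $k/b$ full sweeps. The other sweeps outnumber them by at most $J\le2/\delta$.

By the choice of $L$, the sample limit satisfies $6\delta n\le m\le13\delta n$. A sweep has at most $2L=O(\log(2n/k))$ rounds and at most $2m/b\le26n/k$ sequences. Each sequence has length at most $k+b+R$, whose expectation is at most $7k$ by Lemma 1. Each batch needs the value $f(S\cup A)$ at its start and at most two values per sample, so a sweep needs at most $3m$ values. Multiplying by $4/\delta$ gives the bounds. ∎

### C.4 The approximation

Consider sweep $r$ of the main loop. Let $\theta^{(r)}/k$ be its threshold, $c_r\le b$ its number of accepted samples, and $X_r$ its total surplus. Let $\Delta_r\in[0,\mathrm{OPT}]$ be the gap $\mathrm{OPT}-f(S)$ before it. Define

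$$D_r=(\Delta_{r+1}-\theta^{(r)})_+,\qquad D=\sum_{r\text{ not full}}D_r .$$

Thus $D_r/k$ is the amount by which the threshold falls short of the rate that the greedy analysis requires.

**Lemma 5.** $\ \mathbb E\sum_rX_r\ge6\delta\,\mathbb ED-312\,\delta\,\mathrm{OPT}$.

*Proof.* Condition on the history before sweep $r$. We show that

$$\mathbb EX_r\ge6\delta\,\mathbb E[D_r\mathbf 1\{r\text{ not full}\}]-78\delta^2\mathrm{OPT}.\tag{5}$$

If $\theta^{(r)}\ge\mathrm{OPT}$, then $D_r=0$ and (5) is immediate. Otherwise the threshold satisfies $t\le\mathrm{OPT}/k$. For $i\le\sigma$ we have $R_i\le R$, and (1) gives $\Delta_r-G_i\ge\Delta_{r+1}$. Since $x_i\ge0$, Lemma 2 implies that on every outcome and for every $i\le\sigma$,

$$\mathbb E[x_i\mid a_1,\dots,a_{i-1}]\ge\frac{D_r-(R+b)t}n .$$

Optional stopping and Lemma 1 now give

$$\mathbb EX_r\ge\frac{\mathbb E[\sigma D_r]}n-\frac mn\cdot6b\cdot\frac{\mathrm{OPT}}k .$$

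A sweep that is not full has $\sigma=m$, and $6\delta n\le m\le13\delta n$. This proves (5). Sum over the at most $4/\delta$ sweeps. ∎

**Lemma 6.** *On every outcome, $\sum_rD_r\le2D+2(\rho+2+1/\rho)\mathrm{OPT}$.*

*Proof.* Let $\gamma$ be the largest length of an interval $[\theta_j,\theta_{j-1}]\cap[0,\mathrm{OPT}]$. A full sweep $r$ moves the index from some $j$ to $j-1$. Match it to the latest earlier sweep $r'$ that moved the index from $j-1$ to $j$. The index starts at $0$ and the crossings of this edge alternate, so the matching exists and is injective.

Sweep $r'$ is not full, and $\Delta_{r+1}\le\Delta_{r'+1}\le\mathrm{OPT}$. Hence

$$D_r\le(\Delta_{r'+1}-\theta_j)_+\le D_{r'}+\gamma .$$

It follows that $\sum_rD_r\le2D+\gamma/\delta$.

To bound $\gamma$, write $\theta_j=\theta(j/J)$ for $\theta(u)=w(1/u-1)^2$. We have $|\theta'|=2\sqrt{w\theta}\,(1+\sqrt{\theta/w})^2$. Wherever $\theta\le\mathrm{OPT}$, this is at most $2(\rho+2+1/\rho)\mathrm{OPT}$. Since $1/J\le\delta$, we get $\gamma\le2\delta(\rho+2+1/\rho)\mathrm{OPT}$. ∎

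**Proof of Theorem 1.** By (1), sweep $r$ gains at least $c_r\theta^{(r)}/k+X_r$, where $0\cdot\infty=0$. Therefore

$$(1+c_r/k)\,\Delta_{r+1}\le\Delta_r+\delta D_r-X_r .$$

Multiply by $\prod_{r'<r}(1+c_{r'}/k)\in[1,e]$ and telescope. At termination $\sum_rc_r/k\ge1-\delta$. Since $\ln(1+c_r/k)\ge(1-\delta/2)c_r/k$, the final product is at least $e^{1-2\delta}$. We obtain

$$e^{1-2\delta}\,(\mathrm{OPT}-f(S))\le\mathrm{OPT}+e\delta\sum_rD_r-\sum_rX_r .$$

By Lemmas 3, 5 and 6, the right side has expectation at most

$$(1+O(\delta))\mathrm{OPT}+(2e-6)\,\delta\,\mathbb ED\le(1+O(\delta))\mathrm{OPT}.$$

Hence $\mathbb Ef(S)\ge(1-1/e-C\delta)\mathrm{OPT}$ for an absolute constant $C\ge1$. The choice of $b$ gives $\varepsilon/(2C)\le\delta\le\varepsilon/C$, and the costs follow from Lemmas 3 and 4. ∎

## D Analysis of the Lower Bound

### D.1 The construction

Set

$$\zeta=\lceil50\varepsilon k\rceil,\qquad\kappa=k-\zeta,\qquad\beta=\zeta/\kappa,\qquad h=\lfloor\varepsilon\kappa\rfloor .$$

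The hypotheses give $\zeta\le51\varepsilon k\le k/5$, $\ 50\varepsilon\le\beta\le1/4$ and $h\ge\varepsilon k/2$.

Split $N$ into fixed parts $N_1$ and $N_2$, each of size at least $n/3$. Choose $H\subseteq N_1$ of size $\kappa$ and $Z\subseteq N_2$ of size $\zeta$, uniformly and independently. For a set $S$, define

$$u=\frac{(|S\cap H|-h)_+}\kappa,\quad x=\frac{|S\cap N_1|}\kappa-u,\quad y=\frac{|S\cap(N_2\setminus Z)|}\kappa,\quad z=\frac{|S\cap Z|}\kappa,$$

$$p=0.05y+0.8z,\qquad P=0.8\beta,\qquad s=\frac{0.75y+(p-P)_+}{0.9}.$$

All of these quantities are nondecreasing in $S$. Let

$$\varphi(r)=\min\{0.9,e^{-r}\},\qquad\Gamma(x,s)=1-e^{-x}+\int_x^{x+s}\varphi(r)\,dr .$$

The hard function is

$$f(S)=\min\{p,P\}+\min\{1-\varepsilon,F\},\qquad F=1-(1-\Gamma(x,s))(1-u).$$

Let $f^\circ$ be the same function with $H=\emptyset$.

The term $\min\{p,P\}$ is a small reservoir, which $Z$ fills sixteen times faster than the decoys $N_2\setminus Z$. The remaining value of the decoys, and any overflow from the reservoir, goes into $s$. There it counts fully in small sets and is discounted in large ones.

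We use three properties of $\Gamma$.

- **(a)** The derivatives $\partial_s\Gamma=\varphi(x+s)$ and $\partial_x\Gamma=(e^{-x}-0.9)_++\varphi(x+s)$ are positive and nonincreasing in both variables.
- **(b)** $1-e^{-x}\le\Gamma(x,s)\le1-e^{-x-s}$.
- **(c)** $\partial_x\Gamma\ge1-\Gamma$. Indeed, equality holds at $s=0$, and $\Gamma+\partial_x\Gamma$ is Lipschitz in $s$ with derivative $(\varphi+\varphi')(x+s)\ge0$ almost everywhere.

**Lemma 7.** *Both $f$ and $f^\circ$ are monotone and submodular, and vanish on $\emptyset$. The optimum of $f$ is $\mathrm{OPT}=1-\varepsilon+0.8\beta\le1.2$.*

*Proof.* The value at $\emptyset$ is clear. We show that marginal contributions are nonnegative and nonincreasing in $S$.

*Elements of $N_1$.* An element of $N_1\setminus H$ increases $F$ by $(1-u)(\Gamma(x+1/\kappa,s)-\Gamma(x,s))$, which is nonincreasing by (a). An element of $H\setminus S$ increases $F$ by

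$$\Gamma(x+1/\kappa,s)-\Gamma(x,s)\ \text{ if }|S\cap H|<h,\qquad\frac{1-\Gamma(x,s)}\kappa\ \text{ otherwise.}$$

Each expression is nonincreasing. By (a) and (c), the first is at least $(1-\Gamma(x+1/\kappa,s))/\kappa$. When $S$ grows from the first case into the second, $x$ increases by at least $1/\kappa$, so the increment does not increase then either. The contribution to $f$ is the minimum of the increment of $F$ and $(1-\varepsilon-F)_+$, and both are nonnegative and nonincreasing.

*Elements of $N_2$.* Treat $y$ and $z$ as real variables, and put

$$\mu=(1-u)\,\frac{\varphi(x+s)}{0.9}\,\mathbf 1\{F<1-\varepsilon\}\in[0,1].$$

This is nonincreasing in $x,u,y,z$. The right derivatives of $f$ in $y$ and $z$ are

$$(0.05+0.75\mu,\ 0.8)\ \text{ if }p<P,\qquad(0.8\mu,\ 0.8\mu)\ \text{ if }p\ge P .$$

Since $\mu\le1$, both are nonnegative and nonincreasing in $x,u,y,z$. A marginal contribution is the integral of one of them over an interval of length $1/\kappa$, so it has the same properties.

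The same argument covers $f^\circ$. Finally, the feasible set $H\cup Z$ has $p=P$ and $F\ge u\ge1-\varepsilon$, so it attains both caps. ∎

### D.2 What a sequence reveals

**Lemma 8.** *For a fixed sequence and fixed $Z$, the probability over $H$ that $f$ and $f^\circ$ differ on some prefix is at most $\varepsilon^2/(2n)$.*

*Proof.* The functions agree on $S$ if $|S\cap H|\le h$. They also agree if $|S\cap N_1|\ge\kappa\ln(1/\varepsilon)$, since then (b) gives $1-F\le e^{-x-u}\le\varepsilon$ for both.

A difference therefore requires more than $h$ elements of $H$ among the first $d=\lceil k\ln(1/\varepsilon)\rceil$ distinct elements of $N_1$ in the sequence. This has probability at most

$$\binom dh\Big(\frac{3k}n\Big)^h\le\xi^h,\qquad\text{where }\xi=\frac{33k\ln(1/\varepsilon)}{\varepsilon n}\le\frac12 .$$

Put $K=\varepsilon k\ge100\ln(1/\varepsilon)$. Using $h\ge K/2$ and $\ln(1/\varepsilon)\le1/\varepsilon$,

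$$\frac{2n}{\varepsilon^2}\,\xi^h\le\frac{2n}{\varepsilon^2}\,\xi\,2^{1-h}\le\big(132K\,2^{-K/4}\big)\big(\varepsilon^{-5}2^{-K/4}\big)\le1.\qquad∎$$

**Lemma 9.** *If $|S|\le k/20$ or $|S\cap N_2|\ge16\zeta$, then $f^\circ(S)$ does not depend on $Z$.*

*Proof.* In the first case, $x+s\le x+y+z\le1/16<\ln(10/9)$. So $\varphi=0.9$ on $[x,x+s]$ and the cap $1-\varepsilon$ is inactive. Thus

$$f^\circ(S)=\min\{p,P\}+1-e^{-x}+0.9s=1-e^{-x}+0.8(y+z).$$

In the second case, $p\ge0.05(y+z)\ge P$. So $\min\{p,P\}=P$ and $0.9s=0.8(y+z)-P$.

In both cases the value depends only on $x$ and $y+z$. ∎

### D.3 The value of the solution

**Lemma 10.** *If $|S|\le k$, then $f^\circ(S)\le1-1/e+\beta/e+z/2$.*

*Proof.* By (b) and the tangent to $1-e^{-r}$ at $r=1$, we have $\Gamma\le1-2/e+(x+s)/e$. Also $s/e\le0.31y+(p-P)_+$. Hence

$$f^\circ(S)\le1-\frac2e+\frac xe+0.36y+0.8z\le1-\frac2e+\frac{x+y+z}e+\frac z2 .$$

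It remains to use $x+y+z\le1+\beta$. ∎

**Proof of Theorem 2.** Suppose that on every instance the algorithm queries, in expectation, at most $n/\varepsilon$ sequences and at most $10^{-5}n/(\varepsilon k)$ long ones.

First run it on $f^\circ$. For each long sequence, reveal which of its first $16\zeta$ distinct elements of $N_2$ lie in $Z$. By Lemma 9, this information determines all the answers. At the end, reveal the same information for the elements of $N_2$ in the output $S$. The number $V$ of revealed elements satisfies

$$\mathbb EV\le16\cdot51\cdot10^{-5}n+k\le n/120 .$$

While at most half of $N_2$ has been revealed, each new element lies in $Z$ with conditional probability at most $2\zeta/|N_2|$. If more than half is eventually revealed, the number of further elements of $Z$ is at most $\zeta\le2\zeta V/|N_2|$. Thus

$$\mathbb E|S\cap Z|\le4\zeta\,\mathbb EV/|N_2|\le\zeta/10 .$$

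So $\mathbb Ez\le\beta/10$, and Lemma 10 gives $\mathbb Ef^\circ(S)\le1-1/e+0.42\beta$.

The run on $f^\circ$ is independent of $H$. Counting its output as one more sequence, it produces at most $2n/\varepsilon$ sequences in expectation. By Lemma 8, with probability at least $1-\varepsilon$ the functions $f$ and $f^\circ$ agree on all their prefixes. In that event, the run on $f$ with the same random bits returns the same set, with the same value. Its expected value is therefore at most

$$1-1/e+0.42\beta+1.2\varepsilon .$$

On the other hand, Lemma 7 gives

$$(1-1/e-\varepsilon)\mathrm{OPT}\ge1-1/e+0.505\beta-2\varepsilon .$$

The second quantity is larger, because $0.085\beta\ge4.25\varepsilon>3.2\varepsilon$. The approximation guarantee thus fails for some choice of $H$ and $Z$, a contradiction. ∎
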